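# A Short Proof of the Error Bound for Functional Principal Subspace Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Yan (2021) proved a concentration bound for the principal subspace computed from a subsample drawn with their functional principal subspace sampling probability. We give a short, self-contained proof of this theorem, including its constants. After a linear rescaling of the data, their probability becomes ordinary squared-norm sampling. One operator identity bounds the subspace error by the Hilbert–Schmidt norm of the rescaled covariance error, and one application of Bernstein's inequality for vectors finishes the argument. No contour integral, perturbation series or matrix concentration inequality is needed. The resulting bound is also stronger: its second order coefficient and its probability prefactor are absolute constants.

## 1. Introduction

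Functional principal component analysis (FPCA) becomes expensive when a dataset holds millions of curves. Randomized algorithms lower the cost by working with a small weighted subsample, and their accuracy depends on how it is drawn. Squared-norm sampling suits matrix products (Drineas, Kannan and Mahoney, 2006) and covariance operators (He and Yan, 2020). Ridge leverage scores suit low rank approximation (Cohen, Musco and Musco, 2017). For the span of the leading eigenfunctions, He and Yan (2021) introduced the *functional principal subspace sampling* (FunPrinSS) probability. Their main result, Theorem 8 of that paper, is the subject of this work.

### 1.1. Review of Randomized FPCA

Fix $x_1,\dots,x_N$ in a real Hilbert space $\mathcal H$, together with a probability $\{p_n\}_{n=1}^N$. Draw indices $i_1,\dots,i_C$ independently from this probability. The full sample and subsampled covariance operators are

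$$
\widehat{\mathcal C}=\frac1N\sum_{n=1}^N x_n\otimes x_n,
\qquad
\widetilde{\mathcal C}=\frac1C\sum_{c=1}^C\frac{x_{i_c}\otimes x_{i_c}}{Np_{i_c}},
$$

where $(x\otimes x)u=\langle x,u\rangle x$. Write $(\hat\sigma_r^2,\hat\theta_r)$ and $(\tilde\sigma_r^2,\tilde\theta_r)$ for their eigenvalues and orthonormal eigenfunctions. Eigenvalues are listed in nonincreasing order and padded with zeros, and ties are broken arbitrarily. For a given $R\ge1$, randomized FPCA estimates the projection $\widehat{\mathcal P}_R=\sum_{r\le R}\hat\theta_r\otimes\hat\theta_r$ by $\widetilde{\mathcal P}_R=\sum_{r\le R}\tilde\theta_r\otimes\tilde\theta_r$.

The theorem of He and Yan involves the constants

$$
g_R=\hat\sigma_R^2-\hat\sigma_{R+1}^2,\qquad
G_R=\frac{\hat\sigma_R^2}{g_R},\qquad
K_R=15\Big[1+\frac{2(\hat\sigma_1^2-\hat\sigma_R^2)}{\pi g_R}\Big],\qquad
\Delta_R=\sum_{r>R}\frac{\hat\sigma_r^2}{\hat\sigma_{R+1}^2},
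$$

with $\Delta_R=0$ if $\hat\sigma_{R+1}=0$. It says that, under FunPrinSS, the error $\|\widetilde{\mathcal P}_R-\widehat{\mathcal P}_R\|$ is at most $\epsilon+K_R\hat\sigma_1^4\epsilon^2/g_R^2$ with high probability. The full statement appears as Corollary 4 below.

### 1.2. Limitation of the Perturbation Expansion

The original proof uses a contour integral of resolvents to split $\widetilde{\mathcal P}_R-\widehat{\mathcal P}_R$ into a linear term and a remainder. The remainder is bounded following Koltchinskii and Lounici (2016), and the linear term is evaluated by residues as a double series. The operator Bernstein inequality (Tropp, 2015; Minsker, 2017) is then applied twice. Each application needs its own estimates of a norm, a variance operator and an intrinsic dimension.

Besides its length, this route controls the remainder through $\|\widetilde{\mathcal C}-\widehat{\mathcal C}\|$, which brings in the largest eigenvalue. For example, if $\hat\sigma_r^2=2^{-r}$ for $r\le R+1$, then $G_R=2$, while the coefficient $K_R\hat\sigma_1^4/g_R^2$ grows like $8^R$.

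### 1.3. Contributions of This Work

We do not expand the projection. The whole proof concerns one random operator $\mathcal F$, the covariance error after rescaling, and it has two steps.

1. For every subsample, the subspace error is controlled by $\|\mathcal F\|_{HS}$ (Lemma 2). This step requires no smallness assumption.
2. Viewed as a vector in the space of Hilbert–Schmidt operators, $\mathcal F$ is an average of bounded, independent, centered terms. Its norm therefore concentrates.

The result, Theorem 3, replaces $K_R\hat\sigma_1^4/g_R^2$ by $12$, reduces the probability prefactor from $12(R+\Delta_R)$ to $2$, and holds for all $\epsilon>0$. We do not revisit the results of He and Yan on pilot probabilities or regression.

The ingredients have clear precedents. Rescaling by the operator that defines the sampling scores is standard in leverage score sampling; see Cohen, Musco and Musco (2017). Lemma 2 is a weighted form of the argument of Davis and Kahan (1970), in the tradition of relative perturbation theory (Li, 1998; Jirak and Wahl, 2018, 2022). The vector Bernstein inequality is due to Pinelis and Sakhanenko (1986), and we include its proof. Our contribution is the form of Lemma 2 and the observation that it yields the theorem, with its constants, from a single vector concentration bound.

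As for notation, $I$ is the identity, $\|\mathcal J\|$ is the operator norm of $\mathcal J$, and $\|\mathcal J\|_{HS}^2=\operatorname{tr}(\mathcal J^*\mathcal J)$. The Hilbert–Schmidt norm comes from an inner product, dominates the operator norm, and satisfies $\|x\otimes x\|_{HS}=\|x\|^2$.

Section 2 introduces the rescaling, and Section 3 states the results. Appendix A compares them with the closest earlier bounds. Appendices B and C contain the remaining proofs.

## 2. FunPrinSS as Squared-Norm Sampling

As in He and Yan (2021), the dataset is fixed and all probabilities refer to the subsampling. We make one assumption.

**Condition 1.** The eigengap $g_R$ is positive.

He and Yan also take the leading $R$ eigenvalues to be distinct, for ease of presentation. This will not be needed.

### 2.1. The Sampling Probability

Condition 1 gives $\hat\sigma_R>0$, so the self-adjoint operator

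$$
\mathcal W=\sum_{r\le R}\hat\sigma_r\,\hat\theta_r\otimes\hat\theta_r+\hat\sigma_R\,(I-\widehat{\mathcal P}_R)
$$

has a bounded inverse. The rescaled observations $y_n=\mathcal W^{-1}x_n$ satisfy

$$
\|y_n\|^2=\sum_{r\le R}\frac{\langle x_n,\hat\theta_r\rangle^2}{\hat\sigma_r^2}+\frac{\|(I-\widehat{\mathcal P}_R)x_n\|^2}{\hat\sigma_R^2}.
$$

By definition, the FunPrinSS probability $p_n^{\rm Exact}$ is proportional to the right hand side. Thus $p_n^{\rm Exact}=\|y_n\|^2/(Nd)$, where

$$
d=\frac1N\sum_{n=1}^N\|y_n\|^2=R+\sum_{r>R}\frac{\hat\sigma_r^2}{\hat\sigma_R^2},
\qquad 1\le d\le R+\Delta_R. \tag{2.1}
$$

The theorem covers every *nearly exact* probability, meaning that for some $\beta\ge1$,

$$
p_n\ge p_n^{\rm Exact}/\beta,\qquad n=1,\dots,N. \tag{2.2}
$$

### 2.2. The Rescaled Covariance Error

Define

$$
\mathcal F=\mathcal W^{-1}(\widetilde{\mathcal C}-\widehat{\mathcal C})\mathcal W^{-1},
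\qquad
\mathcal Y_c=\frac{y_{i_c}\otimes y_{i_c}}{Np_{i_c}}.
$$

Under (2.2), $p_n$ can vanish only if $y_n=0$, so $\mathbb E\,\mathcal Y_c=\mathcal W^{-1}\widehat{\mathcal C}\mathcal W^{-1}$. Since $\|\mathcal Y_c\|_{HS}=\|y_{i_c}\|^2/(Np_{i_c})$, we obtain

$$
\mathcal F=\frac1C\sum_{c=1}^C(\mathcal Y_c-\mathbb E\,\mathcal Y_c),
\qquad
\|\mathcal Y_c\|_{HS}\le\beta d,
\qquad
\mathbb E\|\mathcal Y_c\|_{HS}=d. \tag{2.3}
$$

Nothing else about the sampling probability will be used.

## 3. Theoretical Analysis of the Subspace Error

### 3.1. An Operator Perturbation Inequality

The deterministic step is the following lemma, proved in Appendix C.1.

**Lemma 2.** *Under Condition 1, for every subsample, the error $s=\|\widetilde{\mathcal P}_R-\widehat{\mathcal P}_R\|$ satisfies*

$$
\frac{s}{1+2s}\le\tau,\qquad\text{where }\ \tau=\frac{G_R}{\sqrt2}\,\|\mathcal F\|_{HS}.
$$

### 3.2. Main Results

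Bernstein's inequality applied to (2.3) bounds $\tau$. This gives our theorem, proved in Appendix C.2.

**Theorem 3.** *Assume Condition 1 and (2.2). For every $\epsilon>0$,*

$$
\|\widetilde{\mathcal P}_R-\widehat{\mathcal P}_R\|\le\epsilon+12\epsilon^2
$$

*with probability at least $1-2\exp\big(-C\epsilon^2/(\beta G_R^2d^2)\big)$.*

The original theorem follows by comparing constants.

**Corollary 4** (He and Yan, 2021, Theorem 8)**.** *Assume Condition 1 and (2.2). Put*

$$
Z=\beta(R+\Delta_R),\qquad
V=\max\{G_R^2Z^2/(2\beta),\,Z\},\qquad
L=\max\{G_RZ/\sqrt2,\,Z+1\}.
$$

*If $\epsilon C\ge\sqrt{CV}+L/3$, then*

$$
\|\widetilde{\mathcal P}_R-\widehat{\mathcal P}_R\|\le\epsilon+K_R\,\hat\sigma_1^4\epsilon^2/g_R^2
$$

*with probability at least $1-12(R+\Delta_R)\exp\Big(-\dfrac{C\epsilon^2/2}{V+L\epsilon/3}\Big)$.*

*Proof.* Since $g_R\le\hat\sigma_1^2$, we have $K_R\hat\sigma_1^4/g_R^2\ge15>12$. By (2.1), $\beta G_R^2d^2\le G_R^2Z^2/\beta\le2(V+L\epsilon/3)$. Finally, $2\le12(R+\Delta_R)$. Hence both the error bound and the failure probability of Theorem 3 are at most those claimed. ∎

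## Appendix A. Comparison with Related Bounds

Theorem 5 of Cohen, Musco and Musco (2017) is proved by rescaling with $(\widehat{\mathcal C}+\lambda I)^{-1/2}$, for a ridge parameter $\lambda$, and applying the matrix Bernstein inequality. Our $\mathcal W^{-1}$ plays the same role, with $\max(\hat\sigma_r^2,\hat\sigma_R^2)$ in place of $\hat\sigma_r^2+\lambda$. Their theorem compares the two covariance matrices rather than their spectral projections.

The closest bound to Lemma 2 that we know is Proposition 1 of Jirak and Wahl (2022), which uses a similar weighting and covers more general sets of eigenvalues. In our notation it implies

$$
\|\widetilde{\mathcal P}_R-\widehat{\mathcal P}_R\|_{HS}\le4\sqrt{2R}\,G_R\|\mathcal F\|.
$$

It also gives a linear expansion whose remainder bound carries a factor $R$. These factors prevent a direct deduction of Corollary 4. Jirak and Wahl (2018, 2022) also treat covariance errors as Hilbert space valued sums, as we do. Lemma 2 supplies the constant $G_R/\sqrt2$, which is exactly what produces the term $G_R^2Z^2/(2\beta)$ in $V$.

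## Appendix B. Concentration Inequality for Random Vectors

The next lemma, and the use of $\cosh$ to prove it, go back to Pinelis and Sakhanenko (1986); see also Pinelis (1994).

**Lemma 5.** *Let $X_1,\dots,X_C$ be independent, centered random vectors in a separable real Hilbert space. Suppose $\|X_c\|\le B$ and $\mathbb E\|X_c\|^2\le v$, where $v>0$. Then for $t>0$,*

$$
\mathbb P\Big(\Big\|\frac1C\sum_{c=1}^CX_c\Big\|\ge t\Big)\le2\exp\Big(-\frac{Ct^2/2}{v+Bt/3}\Big).
$$

*Proof.* For nonzero vectors $a,x$, put $\rho=\langle a,x\rangle/(\|a\|\|x\|)$. Then $\|a+x\|^2$ is the average of $(\|a\|\pm\|x\|)^2$ with weights $(1\pm\rho)/2$. The function $\cosh\sqrt z=\sum_k z^k/(2k)!$ is convex on $[0,\infty)$, so

$$
\begin{aligned}
\cosh\|a+x\|&\le\cosh\|a\|\cosh\|x\|+\rho\sinh\|a\|\sinh\|x\|\\
&\le\big(e^{\|x\|}-\|x\|\big)\cosh\|a\|+\frac{\sinh\|a\|}{\|a\|}\langle a,x\rangle .
\end{aligned}
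$$

The second line writes $\sinh\|x\|=\|x\|+(\sinh\|x\|-\|x\|)$ and uses $\rho\sinh\|a\|\le\cosh\|a\|$ on the second, nonnegative part. The resulting inequality also holds when $a=0$ or $x=0$, with the last term read as zero.

Let $\lambda=t/(v+Bt/3)$, so that $1-\lambda B/3=\lambda v/t>0$. Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$,

$$
\mathbb E\big(e^{\lambda\|X_c\|}-\lambda\|X_c\|\big)\le1+\frac{\lambda^2v/2}{1-\lambda B/3}=1+\frac{\lambda t}2\le e^{\lambda t/2}.
$$

Write $S_c=X_1+\dots+X_c$ with $S_0=0$, and take $a=\lambda S_{c-1}$ and $x=\lambda X_c$ above. The term linear in $x$ has mean zero by independence, so induction gives $\mathbb E\cosh(\lambda\|S_C\|)\le e^{C\lambda t/2}$. By Markov's inequality,

$$
\mathbb P(\|S_C\|\ge Ct)\le \frac{e^{C\lambda t/2}}{\cosh(C\lambda t)}\le2e^{-C\lambda t/2}. \qquad∎
$$

## Appendix C. Proofs for Section 3

Abbreviate $\mathcal P=\widehat{\mathcal P}_R$, $\mathcal Q=I-\mathcal P$ and $\widetilde{\mathcal Q}=I-\widetilde{\mathcal P}_R$. We use the standard fact that, for projections of equal finite rank,

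$$
s=\|\mathcal P\widetilde{\mathcal Q}\|\le1. \tag{C.1}
$$

Indeed, the two terms of $\mathcal P-\widetilde{\mathcal P}_R=\mathcal P\widetilde{\mathcal Q}-\mathcal Q\widetilde{\mathcal P}_R$ act on orthogonal subspaces and have orthogonal ranges, so $s$ is the larger of their norms. Both norms equal $\sqrt{1-m^2}$, where $m$ is the least singular value of the square matrix $(\langle\hat\theta_r,\tilde\theta_{r'}\rangle)_{r,r'\le R}$.

### C.1. Proof of Lemma 2

Multiplying the data by a positive constant changes neither $s$ nor $\tau$, so assume $\hat\sigma_R=1$. Then $\mathcal W$ commutes with $\mathcal P$, and

$$
\mathcal W\mathcal Q=\mathcal Q,\qquad
\|\mathcal W^{-1}\|\le1,\qquad
\mathcal P\widehat{\mathcal C}=\mathcal W^2\mathcal P,\qquad
\|\mathcal Q\widehat{\mathcal C}\mathcal Q\|=\hat\sigma_{R+1}^2=1-1/G_R.
$$

Let $f_{11},f_{12},f_{22}$ be the operator norms of $\mathcal P\mathcal F\mathcal P$, $\mathcal P\mathcal F\mathcal Q$, $\mathcal Q\mathcal F\mathcal Q$. Since $\mathcal F$ is self-adjoint, $f_{11}^2+2f_{12}^2+f_{22}^2\le\|\mathcal F\|_{HS}^2$. Hence

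$$
G_Rf_{12}\le\tau,\qquad G_R(f_{11}+f_{22})\le2\tau. \tag{C.2}
$$

The operator $\widetilde{\mathcal C}=\widehat{\mathcal C}+\mathcal W\mathcal F\mathcal W$ is positive semidefinite, and the range of $\mathcal Q$ has codimension $R$. The min–max principle therefore gives

$$
\|\widetilde{\mathcal C}\widetilde{\mathcal Q}\|=\tilde\sigma_{R+1}^2\le\|\mathcal Q\widetilde{\mathcal C}\mathcal Q\|\le1-1/G_R+f_{22}. \tag{C.3}
$$

Put $\mathcal U=\mathcal W\mathcal P\widetilde{\mathcal Q}$ and $u=\|\mathcal U\|$. Then $s\le u$ by (C.1), and $\mathcal W\widetilde{\mathcal Q}=\mathcal P\mathcal U+\mathcal Q\widetilde{\mathcal Q}$. Multiply $\widehat{\mathcal C}=\widetilde{\mathcal C}-\mathcal W\mathcal F\mathcal W$ by $\mathcal W^{-1}\mathcal P$ on the left and by $\widetilde{\mathcal Q}$ on the right. As $\widetilde{\mathcal Q}$ commutes with $\widetilde{\mathcal C}$, the result is

$$
\mathcal U=\mathcal W^{-1}(\mathcal P\widetilde{\mathcal Q})(\widetilde{\mathcal C}\widetilde{\mathcal Q})-(\mathcal P\mathcal F\mathcal P)\,\mathcal U-(\mathcal P\mathcal F\mathcal Q)\widetilde{\mathcal Q}.
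$$

Taking norms and using (C.3) and $s\le u$, we get

$$
u\le(1-1/G_R+f_{22})\,u+f_{11}u+f_{12}.
$$

By (C.2), this rearranges to $u\le\tau(1+2u)$. Therefore $s/(1+2s)\le u/(1+2u)\le\tau$. ∎

### C.2. Proof of Theorem 3

Since $s\le1$, we may assume $\epsilon<1$. Set $X_c=(G_R/\sqrt2)(\mathcal Y_c-\mathbb E\,\mathcal Y_c)$ and $v=\beta G_R^2d^2/2$, so that $\tau=\|C^{-1}\sum_cX_c\|_{HS}$. By (2.3) and $\beta,G_R,d\ge1$,

$$
\mathbb E\|X_c\|_{HS}^2\le\frac{G_R^2}{2}\,\mathbb E\|\mathcal Y_c\|_{HS}^2\le v,
\qquad
\|X_c\|_{HS}\le\sqrt2\,G_R\beta d\le3v.
$$

Apply Lemma 5 in the Hilbert–Schmidt norm, with $B=3v$ and $t=\epsilon/(1-\epsilon)$. As $t^2/(1+t)=\epsilon^2/(1-\epsilon)\ge\epsilon^2$,

$$
\mathbb P\Big(\tau\ge\frac{\epsilon}{1-\epsilon}\Big)\le2\exp\Big(-\frac{C\epsilon^2}{\beta G_R^2d^2}\Big).
$$

Outside this event, Lemma 2 gives $s/(1+2s)\le\epsilon/(1-\epsilon)$, that is, $s\le\epsilon+3\epsilon s$. Since $s\le1$, this implies $s\le4\epsilon$. Substituting back gives $s\le\epsilon+12\epsilon^2$. ∎

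## References

Cohen, M. B., Musco, C. and Musco, C. (2017). Input sparsity time low-rank approximation via ridge leverage score sampling. *Proceedings of SODA 2017*. arXiv:1511.07263.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7**, 1–46.

Drineas, P., Kannan, R. and Mahoney, M. W. (2006). Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. *SIAM J. Comput.* **36**, 132–157.

He, S. and Yan, X. (2020). Randomized estimation of functional covariance operator via subsampling. *Stat* **9**, e311.

He, S. and Yan, X. (2021). Functional principal subspace sampling for large scale functional data analysis. arXiv:2109.03397.

Jirak, M. and Wahl, M. (2018). Perturbation bounds for eigenspaces under a relative gap condition. arXiv:1803.03868.

Jirak, M. and Wahl, M. (2022). Quantitative limit theorems and bootstrap approximations for empirical spectral projectors. arXiv:2208.12871.

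Koltchinskii, V. and Lounici, K. (2016). Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. *Ann. Inst. Henri Poincaré Probab. Stat.* **52**, 1976–2013.

Li, R.-C. (1998). Relative perturbation theory: II. Eigenspace and singular subspace variations. *SIAM J. Matrix Anal. Appl.* **20**, 471–492.

Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* **127**, 111–119.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679–1706.

Pinelis, I. F. and Sakhanenko, A. I. (1986). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* **30**, 143–148.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8**, 1–230.
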